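# Subgraph Selection Policies That Compete with the Best Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs can be accelerated by a policy that selects a few node-marked subgraphs. This approach assumes that when a small informative bag exists, a policy can do about as well without being told where the bag is. So far, the assumption has been verified only on particular families of graphs. We prove it for every task on planar graphs and on graphs of bounded treewidth. If some bag of $k$ subgraphs certifies the label of an $n$-node graph of treewidth $w$, a sequential policy predicts the label from $O(wk^2\log n)$ subgraphs. On planar graphs, $O(k^2\log n)$ suffice. For identifying the graph, one explicit policy is within a factor $O(w\log n)$ of the best bag on every input, and within $O(\log n)$ on planar inputs. We then prove that the assumption fails on general graphs. For every $\varepsilon>0$, there is a binary task for which every graph has a certifying bag of constant size, but every policy needs $n^{1-\varepsilon}$ subgraphs, even on graphs of bounded degree.

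## 1 Introduction

A Subgraph GNN runs message passing on a bag of modified copies of its input, typically one copy for each marked node. It is more expressive than the Weisfeiler–Leman (WL) test, but costs $n$ times as much as a message-passing network. To reduce this cost, Bevilacqua et al. (2024) introduced Policy-Learn, which builds a small bag by choosing each marked node from the features produced by the earlier ones. Their supporting example consists of $\ell$ disjoint circulant graphs. There, a sequential policy needs $\ell$ subgraphs and random selection needs $\Theta(\ell\log\ell)$.

In that example it is easy to see where the next mark belongs. In general, the useful nodes can look exactly like useless ones until they are marked. We therefore ask: *if a small bag is enough to determine the answer, is there a policy that obtains the answer from a small bag?*

The answer depends on the structure of the graph. It is positive for planar graphs and for graphs of bounded treewidth, which cover typical molecular data. There we construct a policy for every task, and its overhead is logarithmic in the size of the graph. It is negative for graphs of bounded degree, where a constant-size bag may always exist while every policy needs almost linearly many subgraphs.

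**Contributions.** We prove: (1) a conversion of small certifying bags into sequential policies, for all tasks, on planar and bounded-treewidth graphs (Theorem 1); (2) near-optimality of one explicit identification policy on each such graph (Theorem 2); and (3) an $O(1)$ versus $n^{1-\varepsilon}$ separation between bags and policies on general graphs (Theorem 3).

## 2 Related Work

**Subgraph selection.** Bags have been sampled at random (Bevilacqua et al., 2022), selected in one step (Qian et al., 2022), searched by reinforcement learning (Kong et al., 2023), and chosen by centrality (Southern et al., 2025). To our knowledge, none of these methods has a guarantee relative to the best bag for a general task.

**Individualization and refinement.** In isomorphism solvers, a selection policy is called a cell selector and is chosen heuristically (McKay and Piperno, 2014). Neuen and Schweitzer (2018) prove exponential lower bounds for such solvers, using graphs on which many marks are needed. Arvind et al. (2016) show that minimizing the number of marks is W[P]-hard when the whole graph is known. Anders et al. (2021) prove a logarithmic competitive lower bound for a different online problem, the order of the splits within refinement. Kiefer and Neuen (2024) analyze individualization combined with splitting into components.

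**Techniques.** Theorem 1 follows the plan of the classical quadratic bound on decision-tree depth in terms of certificate size (Blum and Impagliazzo, 1987; Tardos, 1989). It also uses tournament games (Fisher and Ryan, 1992), separators from sampled terminals (Feige and Mahdian, 2006), and averaging over color classes (Grohe et al., 2014). Our planar argument adapts the nodal-domain method of van der Holst (1995). It is related to the theorem of Kiefer et al. (2019) that three suitably placed marks distinguish all nodes of a 3-connected planar graph. Theorem 3 combines the gadgets of Cai et al. (1992) and Grohe (1999) with pigeonhole search (Lovász et al., 1995), secret sharing (Shamir, 1979), coordinate-wise decoding (Spielman, 1996), and the polynomial method for line percolation (Balister et al., 2018).

The closest work is Bevilacqua et al. (2024). Their analysis compares sequential selection with weaker policies on specific families. We compare it with an oracle that places the marks optimally, for arbitrary tasks, and our lower bound applies to sequential selection itself.

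## 3 Problem Formulation

Graphs are simple, have discrete node attributes, and have $n\ge2$ nodes. We write $N(X)$ for the set of neighbors of $X$ outside $X$. A bag is specified by its sequence of roots $s=(s_1,\dots,s_t)$.

Mark each root with its positions in $s$ and run WL refinement to stability. The color classes are called *cells*. They form an equitable partition: each node of a cell $C$ has the same number $d(C,D)$ of neighbors in a cell $D$. The *view* $Q(G,s)$ lists the cells with their sizes, attributes, marks and degrees $d(C,D)$. We use two standard facts (see Ramana et al., 1994; Arvind et al., 2017).

- **(V1)** Suppose two marked graphs have equitable partitions with the same sizes, attributes, marks and degrees. Then they have the same view, and corresponding parts receive the same color.
- **(V2)** The view of $s$ determines the view of every subsequence of $s$, and the coarser cell containing each current cell.

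**Definition 1 (Policy).** At each step, a *policy* chooses a cell, as a randomized function of the current view, and marks a uniformly random node in it. Its *prediction* is a function of the final view.

This model contains every selection network whose node scores depend on the WL color and the view. Examples are Policy-Learn, one-step selection by message passing, and DSS-GNN selectors, which also aggregate across subgraphs (Bevilacqua et al., 2022). It does not include precomputed structural encodings that go beyond WL.

**Definition 2 (Certifying and identifying bags).** A *task* $f$ is an isomorphism-invariant function on graphs. A bag $a$ *certifies* $f(G)$ if $Q(H,a')=Q(G,a)$ implies $f(H)=f(G)$ for every marked graph $(H,a')$. It *identifies* $G$ if the same equality implies $(H,a')\cong(G,a)$. The smallest lengths of such bags are $C_f(G)$ and $\mathrm{opt}(G)$.

If a Subgraph GNN's representation of a bag determines the label, so does the view. The number $\mathrm{opt}(G)$ is the individualization number for amenability studied by Arvind et al. (2016).

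**Objective.** We seek policies whose number of marks $T$ is bounded in terms of $C_f(G)$ or $\mathrm{opt}(G)$.

## 4 Insights for Competing with the Best Bag

Two questions arise before designing a policy: (i) *which small bags can it hope to match?* and (ii) *what does the view reveal about their location?* All proofs are in Appendix A.

**Telling two graphs apart is not enough.** Take many disjoint 4-cycles, and add either a triangle and a pentagon, or an octagon. One well-placed mark separates the two graphs, but a policy needs $\Omega(n)$ marks to reach an exceptional cycle. The two pieces of evidence are compatible, because a graph may contain both a triangle and an octagon. Certificates of different labels are never compatible, and our policy exploits this.

**Regions and pieces.** Fix $(G,s)$. A node is *resolved* if its cell is a singleton. A *piece* is a connected component of the subgraph induced by the unresolved nodes. Join two non-singleton cells when $d(C,D)>0$. A *region* is the union of the cells in one component of this graph on cells.

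Each region is a union of pieces. The view shows the regions, but need not show how they divide into pieces. The *weight* of a bag $a$ in a region $R$ is the fraction of $R$ covered by the pieces that contain a node of $a$.

**Proposition 1 (Conflicting certificates meet).** *Let $Q(G,s)=Q(H,s')$. Suppose that $a$ certifies $f(G)$, that $a'$ certifies $f(H)$, and that $f(G)\ne f(H)$. Then in some region both bags have positive weight, and at least one has weight greater than $1/3$.*

For identification, the view says more. Call a region *settled* if its cell sizes and degrees determine its induced subgraph up to cell-preserving isomorphism.

**Proposition 2 (Identifying bags are heavy in every unsettled region).** *If all regions are settled, then $s$ identifies $G$. Otherwise, every bag that identifies $G$ has weight greater than $1/4$ in every unsettled region.*

A random node of a suitable region thus has a constant chance of sharing a piece with the unknown optimal bag. It remains to make that piece smaller.

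## 5 Method

### 5.1 Overview

The basic operation is a *probe* of a region $R$. It marks a uniformly random node of $R$, reads off the component $K$ of $G[R]$ containing that node, and splits $K$ as in Section 5.2. The *identification policy* probes an unsettled region until none remains.

For a task $f$ and a bound $k$, a *hypothesis* for the current view is a pair $h=(y,\beta)$ obtained as follows. Take a marked graph $H$ with this view, and a bag of length at most $k$ certifying $y=f(H)$. Let $\beta_R$ be the weight of that bag in $R$. There are finitely many hypotheses. Write $h\to h'$ if some region has $\beta_R>0$ and $\beta'_R>1/3$.

The game with payoff $\mathbf 1[h\to h']-\mathbf 1[h'\to h]$ is antisymmetric, so its value is zero. Hence there is a distribution $\mu$ on hypotheses such that
$$\mu\{h:h\to h'\}\ \ge\ \mu\{h:h'\to h\}\qquad\text{for every }h'. \tag{1}$$
Fix such a $\mu$ for each view that has a hypothesis.

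**Algorithm 1: Selection and prediction for a task $f$**

1. Start with the empty bag.
2. In each round $j=1,\dots,J$, let $\mu_j$ be the distribution for the current view. Draw $(y,\beta)\sim\mu_j$, and probe each of the at most $k$ regions with $\beta_R>0$.
3. Output the label of largest mass in $\mu_1+\dots+\mu_J$.

### 5.2 Subgraph Selection

From now on, $\mathcal C$ is either the class of graphs of treewidth at most $w$, with $\sigma=w+1$, or the class of planar graphs, with $\sigma=1$.

**Proposition 3 (Splitting from the view).** *Let $G\in\mathcal C$, and let $K$ be a union of cells that induces a connected subgraph. A policy can add $O(\sigma)$ marks so that, with probability at least $1/2$, every component of unresolved nodes in $G[K]$ has at most $5|K|/6$ nodes.*

For bounded treewidth, random marks expose a balanced separator that is a union of cells, and the policy marks it. A planar graph may have no separator smaller than $\Omega(\sqrt{|K|})$. In that case, a constant number of marks resolves its entire central 3-connected part.

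### 5.3 Downstream Prediction

We pad the rounds to equal length by repeating marks. By (V2), the final view then determines every $\mu_j$, and hence the prediction. It also determines the cell chosen at each step. So the conditional law of the policy's coins given the view does not depend on the graph, and the coins can be averaged out to meet Definition 1.

For fixed $n$ and a finite attribute set, these policies can be implemented by networks. A DSS-GNN pools the time-indexed marks across subgraphs and simulates WL refinement (Morris et al., 2019; Xu et al., 2019). A global readout supplies the view, and MLPs memorize the finite selection and prediction tables. Our bounds count subgraphs. They do not address network size or training.

## 6 Theoretical Analysis

We first show that Algorithm 1 competes with certifying bags for every task.

**Theorem 1 (Small bags yield efficient policies).** *For every task $f$ and all $n$ and $k\ge1$, there is a policy with*
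$$T=O(\sigma k^2\log n)$$
*marks that predicts $f(G)$ with probability at least $2/3$ on every $n$-node graph $G\in\mathcal C$ with $C_f(G)\le k$. The implied constant is absolute. Error probability $\delta$ costs a further factor $O(\log(1/\delta))$.*

The proof tracks the pieces containing an unknown certificate. In each round, either $\mu_j$ favors the correct label, or one of these pieces has a constant chance of shrinking. They can shrink only $O(k\log n)$ times. The policy need not locate the certificate, and the example in Section 4 shows that doing so can take $\Omega(n)$ marks.

For identification, the policy does return a certificate, and the dependence on the optimum is linear.

**Theorem 2 (One policy is nearly optimal on every graph).** *On every $G\in\mathcal C$, the identification policy stops with a bag that identifies $G$ after an expected $O(\sigma\cdot\mathrm{opt}(G)\cdot\log n)$ marks. It does not use the value of $\mathrm{opt}(G)$, and for fixed $\sigma$ it runs in expected polynomial time.*

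Neither theorem extends to all graphs, even if every graph has a constant-size certificate.

**Theorem 3 (No policy competes on general graphs).** *For every $\varepsilon>0$ there are constants $k,\Delta$ and a binary task $f$ with the following properties.*

1. *Every graph $G$ has $C_f(G)\le k$.*
2. *For infinitely many $n$, a policy needs at least $n^{1-\varepsilon}$ marks to predict $f$ with probability $2/3$ on all $n$-node graphs with maximum degree at most $\Delta$ and $\mathrm{opt}(G)\le k$.*

Since $n$ marks always suffice, the exponent is optimal up to $\varepsilon$. The bound is information-theoretic, so it holds for all weights and training procedures. The hard graphs encode nested pigeonhole problems. A collision always exists and triggers refinement of the whole graph, but the colliding values are hidden from any small set of uninformed marks.

**Proposition 4 (Each factor is needed).** *(a) For every $k$, some task with $C_f\le k$ needs $\Omega(k^2)$ marks on disjoint unions of cycles. (b) Identification needs $\Omega(\log n)$ marks on some graphs of constant treewidth with $\mathrm{opt}=1$. (c) For $\varepsilon>0$, neither Theorem 1 nor Theorem 2 holds with a bound $w^{1-\varepsilon}\,\mathrm{poly}(k,\log n)$, where $k$ is the optimal bag size.*

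## 7 Conclusions

On planar and bounded-treewidth graphs, the existence of small certifying bags guarantees an efficient sequential policy for every task. On bounded-degree graphs, it guarantees almost nothing. Our positive results use a selector that aggregates across subgraphs, and we do not claim them for the independent encoders of Policy-Learn. We leave open whether Proposition 3 extends to all classes excluding a minor. Theorems 1 and 2 would then extend with the same proofs.

## A Proofs

### A.1 Regions

A *model of scale $\gamma$* of a region $R$ is a simple graph with $\gamma|C|$ nodes of type $C$ for each cell $C\subseteq R$, in which each node of type $C$ has $d(C,D)$ neighbors of type $D$. Every piece $K\subseteq R$ is a model of scale $|K|/|R|$. Indeed, counting edges gives $|K\cap C|/|C|=|K\cap D|/|D|$ for adjacent cells.

All edges leaving $R$ end at resolved nodes, and a resolved node is adjacent to all of a cell or to none of it. So graphs with the same view differ only in the scale-one models placed on their regions. By (V1), any such models may be used.

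Let $A$ be the union of the pieces meeting a bag $a$. Partition the nodes into the single nodes of $A$ and the nonempty sets $C\setminus A$. This partition is equitable, so (V1) gives:

**(R)** Changing the models of the regions, while keeping the pieces in $A$ intact, preserves $Q(G,sa)$. Here $sa$ denotes concatenation.

**Lemma 1.** *Suppose $\gamma$ is an integer combination of scales of models of $R$, and $R$ has a model of scale $\gamma_0$ with $0<\gamma_0\le\gamma$. Then $R$ has a model of scale $\gamma$.*

*Proof.* By linearity, each $\gamma|C|$ is an integer, each $\gamma|C|d(C,C)$ is even, and $\gamma|C|d(C,D)=\gamma|D|d(D,C)$. The model of scale $\gamma_0$ gives $d(C,D)\le\gamma|D|$ and $d(C,C)<\gamma|C|$. These conditions suffice for the existence of a regular graph on each type and a biregular graph between each pair of types. ∎

**Proof of Proposition 1.** Let $\alpha_R$ and $\beta_R$ be the weights of $a$ and $a'$, and suppose the conclusion fails. We build a graph $F$ region by region. If $\beta_R=0$, use $G[R]$. Otherwise, if $\alpha_R=0$, use $H[R]$. In the remaining case, $0<\alpha_R,\beta_R\le1/3$. Use the disjoint union of the pieces of $G[R]$ meeting $a$, the pieces of $H[R]$ meeting $a'$, and a model of scale $1-\alpha_R-\beta_R\ge\alpha_R$, which exists by Lemma 1.

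By (R) and (V2), $F$ has a bag with view $Q(G,a)$ and a bag with view $Q(H,a')$. Hence $f(G)=f(F)=f(H)$, a contradiction. ∎

**Proof of Proposition 2.** The first assertion follows by combining the isomorphisms on the regions.

For the second, we use the following theorem of Arvind et al. (2017): if WL identifies a colored graph, then its cells are the orbits of its automorphism group. It implies that adding a mark $v$ to an identifying bag $a$ gives an identifying bag. Indeed, if $Q(H,a'v')=Q(G,av)$, an isomorphism $(H,a')\to(G,a)$ sends $v'$ into the cell of $v$, and an automorphism then moves its image to $v$.

Let $a$ identify $G$, so that $sa$ does too. Suppose $a$ has weight $\alpha\le1/4$ in an unsettled region $R$. By (R), placing any two models of scale $1-\alpha$ on $R\setminus A$ gives isomorphic marked graphs. The isomorphism preserves $A$ and the cells of $s$. Thus all models of scale $1-\alpha$ are isomorphic as typed graphs. If $\alpha=0$, this says that $R$ is settled, a contradiction.

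Otherwise take a piece $K\subseteq A\cap R$, of scale $\kappa\le\alpha$. Suppose $K$ is a tree. Then every connected model has more nodes than edges, so it is a tree. It has the same typed universal cover as $K$, so it is isomorphic to $K$. Again $R$ would be settled.

Hence $K$ contains a cycle and has a connected double cover $K'$. Lemma 1 gives a model $M$ of scale $1-\alpha-2\kappa\ge\kappa$. The models $K\sqcup K\sqcup M$ and $K'\sqcup M$ both have scale $1-\alpha$, but have different numbers of components. This is a contradiction. ∎

### A.2 Splitting along small separators

Let $U$ be a union of cells. By equitability, the set reachable in $G[U]$ from a union of cells is a union of cells, and the view determines it. In particular, the view shows the component of any marked node.

For $X,Y\subseteq U$, an $X$–$Y$ *separator* is a set of nodes meeting every $X$–$Y$ path in $G[U]$. It may intersect $X$ and $Y$. Its *$X$-side* is the set still reachable from $X$ after its deletion. By the standard theory of minimum cuts, there is a unique minimum separator $Z(X,Y)$ whose $X$-side is contained in that of every minimum separator. Its $Y$-side contains that of every minimum separator.

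**Lemma 2.** *If $U,X,Y$ are unions of cells, then so is $Z(X,Y)$, and the view determines it.*

*Proof.* Let $Z=Z(X,Y)$ have $X$-side $A$. Put $a(C)=|A\cap C|/|C|$ and $z(C)=|Z\cap C|/|C|$. Counting edges gives $a(C)\le a(D)+z(D)$ for adjacent cells in $U$. Also $a+z=1$ on the cells of $X$, and $a=0$ on the cells of $Y$.

For $\rho\in[0,1)$, let $A_\rho$ be the union of the cells with $a>\rho$, and let $Z_\rho$ be the union of those with $a\le\rho<a+z$. Then $Z_\rho$ is a separator whose $X$-side lies in $A_\rho$. For uniform $\rho$ we have $\mathbb E|Z_\rho|=|Z|$, so $Z_\rho$ is almost surely minimum, and therefore $A\subseteq A_\rho$. Since $\mathbb E|A_\rho|=|A|$, equality holds for some $\rho$.

Thus $A$ and $Z=N(A)\cup(X\setminus A)$ are unions of cells. The view determines the size and sides of every separator that is a union of cells, so it determines $Z$. ∎

**Lemma 3.** *Let $p\ge1$. The conclusion of Proposition 3 holds with $O(p)$ marks whenever deleting some set $Z_0$ of at most $p$ nodes leaves no component of $G[K]$ larger than $2|K|/3$.*

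*Proof.* Put $t=96p$ and $m=96t$. Call a component *large* if it has more than $5|K|/6$ nodes. Mark two batches of $m$ independent uniform nodes of $K$. The *candidates* are the separators $Z(X,Y)$ of size at most $p$, where $X$ and $Y$ are subsets of the first batch. Choose a candidate that leaves no node of the second batch in a large component, if there is one, and mark all its nodes. By Lemma 2, this uses only the view.

There are at most $4^m$ candidates. So the probability that some candidate has a large component missed by the second batch is at most $(4/6)^m\le1/8$. It remains to show that some candidate has no large component with probability at least $3/4$.

Group the components of $K-Z_0$ into two sets $L,M$, each of size at most $2|K|/3$. Let $X$ consist of the first $t$ samples outside $M$ in the first half of the first batch. Let $Y$ consist of the first $t$ samples outside $L$ in its second half. For the analysis, extend both halves to infinite sequences. By Markov's inequality, an extension is needed with probability at most $12t/m=1/8$. Since $Z_0$ separates $X$ from $Y$, we have $|Z(X,Y)|\le p$.

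Add one more independent sample $x\notin M$ and one more sample $y\notin L$, obtaining $X^+$ and $Y^+$. Form the usual flow network, with a unit arc $v_{\rm in}\to v_{\rm out}$ for each node and an infinite source or sink arc for each sample. Fix an integral maximum flow. Then $Z(X^+,Y^+)$ consists of the nodes $v$ for which $v_{\rm in}$ is reachable in the residual network and $v_{\rm out}$ is not. For each such $v$, fix a simple residual path from the source to $v_{\rm in}$.

The flow and these paths use at most $2p$ source arcs and $p$ sink arcs. Deleting other source or sink arcs leaves the flow maximum and the separator unchanged. By exchangeability of the samples,
$$\Pr[Z(X,Y)\ne Z(X^+,Y^+)]\le 3p/(t+1).$$
If $Z(X,Y)$ leaves a large component, that component contains more than half of each of $K\setminus M$ and $K\setminus L$. It then contains both $x$ and $y$ with probability at least $1/4$, in which case the two separators differ. So a large component remains with probability at most $12p/(t+1)\le1/8$. ∎

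A graph of treewidth at most $w$ satisfies the hypothesis with $p=w+1$ (Robertson and Seymour, 1986). This proves Proposition 3 for bounded treewidth.

### A.3 Splitting planar graphs

We work inside $G[K]$. First run Lemma 3 with $p=6$, and then run the procedure below, abandoning an attempt if one of its steps is undefined. We may assume that for every $Z$ with $|Z|\le6$, the graph $K-Z$ has a component $\Gamma(Z)$ larger than $2|K|/3$. It suffices to succeed with some constant positive probability, since the procedure can be repeated. In particular, it may make a constant number of random guesses among constantly many options.

**The core.** A *pocket* is a connected set $D$ with $|N(D)|\le2$ and $|D|\le2|K|/3$. It is a component of $K-N(D)$ other than $\Gamma(N(D))$, so $|D|<|K|/3$.

Two distinct maximal pockets neither overlap nor touch. Otherwise each would contain a neighbor of the other, and their union would be a pocket. Call a node *core* if it lies in no pocket. Then the components of the non-core nodes are the maximal pockets. Moreover,
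$$\text{if }|Z|\le2,\text{ every core node outside }Z\text{ lies in }\Gamma(Z). \tag{2}$$

For non-core $u$, let $D(u)$ be its maximal pocket and put $\mathrm{att}(u)=N(D(u))$. For core $u$, put $\mathrm{att}(u)=\{u\}$. In both cases, $\mathrm{att}(u)$ consists of one or two core nodes. If $X$ is a set of at most six core nodes, then
$$u\in\Gamma(X)\ \Longrightarrow\ \mathrm{att}(u)\not\subseteq X. \tag{3}$$
This is immediate for core $u$. For non-core $u$, failure would make the pocket $D(u)$ equal to $\Gamma(X)$.

**Step 1: reference nodes.** Mark uniform nodes $t_1,\dots,t_4$. With probability at least $(2/3)^3$, each $t_i$ lies in $\Gamma(\bigcup_{j<i}\mathrm{att}(t_j))$. Assume this holds. By (3), each $\mathrm{att}(t_i)$ contains a node $c_i$ that is in no earlier $\mathrm{att}(t_j)$. So no two reference nodes share a pocket.

Let $|Z|\le2$. If $t_i\notin\Gamma(Z)$, then by (2), $Z$ contains $c_i$ or meets $D(t_i)$. This can happen for at most two indices. Consequently, a connected set with at most two neighbors that avoids three reference nodes is a pocket.

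**Step 2: finding $\mathrm{att}(u)$ for a marked node $u$.** Suppose $u$ is not core, and let $Y$ be three reference nodes outside $D(u)$. Put $Z_Y(u)=Z(Y,N(u))$, computed in $K-u$. Let $W$ be the component of $u$ in $K-Z_Y(u)$. Since $\mathrm{att}(u)$ is a separator, $|Z_Y(u)|\le|\mathrm{att}(u)|$. By Step 1, $W$ is a pocket, so $W\subseteq D(u)$.

If the two sizes agree, maximality of the side $W$ gives $W=D(u)$ and $Z_Y(u)=\mathrm{att}(u)$. Otherwise $|\mathrm{att}(u)|=2$ and $Z_Y(u)=\{z\}$ with $z\in D(u)$. No other single node separates $z$ from $Y$. Such a node would lie outside $W$ and separate $u$ from $Y$ with a larger side. So the first case applies to $z$, and $Z_Y(z)=\mathrm{att}(u)$.

Thus, for every $u$, the set $\mathrm{att}(u)$ is one of at most nine sets: $\{u\}$, and two sets for each triple $Y$. By Lemma 2, the view determines all of them. The policy guesses one of size at most two and marks it.

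**Step 3: a node with three branches.** Mark a node $v\in\mathrm{att}(t_1)$. We find distinct core nodes $a_1,a_2,a_3\ne v$ such that each $a_i$ is adjacent to $v$, or satisfies $N(D_i)=\{v,a_i\}$ for a maximal pocket $D_i$.

Put $X=\{v,a_1,\dots,a_{i-1}\}$ and mark a uniform node. With probability at least $2/3$ it lies in $\Gamma(X)$, which then becomes visible. By (2), $v$ lies in $\Gamma(X\setminus\{v\})$, so it has a neighbor in $\Gamma(X)$. Mark such a neighbor $u$, apply Step 2, and take $a_i\in\mathrm{att}(u)\setminus X$ using (3). If $u$ is core, then $a_i=u$. Otherwise $N(D(u))=\{v,a_i\}$.

**Every core node is now resolved.** Suppose a core node $x$ shares a cell with $y\ne x$. Let $L$ be the Laplacian of $G[K]$, and solve $L\psi=e_x-e_y$ with $\sum\psi=0$. Averaging over cells commutes with $L$ and annihilates $e_x-e_y$. Since $G[K]$ is connected, $\psi$ has average zero on every cell. In particular, it vanishes at every marked node.

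Let $P^+=\{\psi>0\}$, $P^-=\{\psi<0\}$ and $O=\{\psi=0\}$. Both $P^+$ and $P^-$ are nonempty. The sum of $L\psi$ over any component of $P^+$ is positive, so that component contains $x$. Hence $P^+$ is connected and contains $x$. Likewise $P^-$ is connected and contains $y$.

Since $L\psi=0$ on $O$, a node of $O$ has a neighbor in $P^+$ exactly when it has one in $P^-$. Let $M$ be the set of such nodes. Then
$$\text{no connected }I\subseteq O\text{ has three neighbors in }M\setminus I, \tag{4}$$
because $I,P^+,P^-$ and those neighbors would form a $K_{3,3}$ minor.

Every core node $u\in O$ lies in $M$. Otherwise, by (4) and the fan form of Menger's theorem, at most two other nodes of $O$ separate $u$ from $M$ inside $O$. They then separate $u$ from $x$ in $K$, contrary to (2). In particular, $a_1,a_2,a_3\in M$.

Each pocket $D_i$ lies in $O$. Indeed, its neighbors lie in $O$, so if it met $P^+$ or $P^-$ it would contain that whole set. This would force $M\subseteq D_i\cup\{v,a_i\}$, which excludes the other two nodes $a_j$. Now $I=\{v\}\cup\bigcup_i D_i$ contradicts (4).

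So every component of unresolved nodes lies in a pocket and has fewer than $|K|/3$ nodes. This completes the proof of Proposition 3. ∎

### A.4 The two policies

Fix a bag $a$ of length at most $k$. For a current bag $s$, define
$$\Phi=\sum_{v\in a\text{ unresolved}}\bigl(1+\log_{6/5}|K_v|\bigr),$$
where $K_v$ is the piece containing $v$. Then $0\le\Phi\le\Phi_0:=k(1+\log_{6/5}n)$, and adding marks never increases $\Phi$.

Suppose $a$ has weight $\alpha$ in $R$. A probe of $R$ selects a piece meeting $a$ with probability $\alpha$. By Proposition 3, it therefore lowers $\Phi$ by at least one with probability at least $\alpha/2$. If other marks are added before the probe, the same holds for the total decrease since $R$ was defined.

**Proof of Theorem 1.** Let $a$ certify $f(G)$. At the start of round $j$, the graph $G$ and the bag $a$ define a hypothesis $h^*$. Let $\epsilon_j$ be the mass that $\mu_j$ gives to wrong labels. By Proposition 1, every hypothesis $h$ with a wrong label satisfies $h\to h^*$ or $h^*\to h$. By (1),
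$$\mu_j\{h:h\to h^*\}\ge\epsilon_j/2.$$
When such an $h$ is drawn, the round probes a region in which $a$ has weight greater than $1/3$. The conditional expected decrease of $\Phi$ is thus at least $\epsilon_j/12$. Summing gives $\mathbb E\sum_j\epsilon_j\le12\Phi_0$.

The output is wrong only if $\sum_j\epsilon_j\ge J/2$. For $J=\lceil72\Phi_0\rceil$, Markov's inequality bounds this probability by $1/3$. Each round uses $O(k\sigma)$ marks.

The argument holds from any starting bag. So the majority output of $O(\log(1/\delta))$ consecutive runs has error at most $\delta$. ∎

**Proof of Theorem 2.** Let $a$ be a shortest identifying bag, and put $k=\mathrm{opt}(G)$. By Proposition 2, every probe lowers $\Phi$ by at least $1/8$ in conditional expectation. So the expected number of probes is at most $8\Phi_0$, and the final bag identifies $G$.

A region is settled exactly when WL identifies its cell-colored subgraph, which is decidable in polynomial time (Arvind et al., 2017). A probe requires $2^{O(\sigma)}$ minimum-cut computations. ∎

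### A.5 Simulating implications by refinement

A *program* consists of wires, rules and switches. Each wire is lit or unlit. A *rule* $x_1,\dots,x_t\Rightarrow y$ lights $y$ when all the $x_j$ are lit. A *switch* has an input wire $i$, output wires $(y_a)_{a\in\mathbb F_q}$, and a hidden *symbol* $z\in\mathbb F_q$. It makes $i$ and $y_z$ light each other.

We turn a program into a graph. A wire is a path of two-node sets, called *ports*, joined by perfect matchings, with one port for each use of the wire. A *gadget* is a copy of $\mathbb F_2^r$ together with nonzero linear forms that span the dual space. Each form $\varphi$ has its own port, and gadget node $g$ is adjacent to node $\varphi(g)$ of that port. Every port and every gadget has its own attribute.

- A rule uses private wires $z_2,\dots,z_t$, with $z_1=x_1$. It has a gadget with forms $10,01,11$ on each triple $(z_{j-1},x_j,z_j)$, and one on $(z_t,z_t,y)$.
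- A switch is a gadget $\mathbb F_2^q$ with coordinate $a$ on $y_a$ and coordinate $z$ on $i$.

The degrees are bounded in terms of $q$. The unmarked view does not depend on the symbols. A mark on a program wire *touches* that wire. A mark inside a rule or switch touches all of its program wires. In the graph, a wire is *lit* if its nodes are resolved.

**Lemma 4.** *The lit program wires include the marked ones and are closed under the rules and switches. They are contained in every closed set $\Lambda$ that contains the touched wires. The coloring can be computed from the marks by reading only the symbols of switches that have a lit wire.*

*Proof.* Start with the marked wires and the wires of marked gadgets. Repeatedly add a wire whenever one of its forms lies in the span of the already lit forms of the same gadget. Split the ports of lit wires into singletons, and split each gadget by the values of its lit forms.

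Refinement forces each of these splits. The resulting partition is equitable, because a form outside a span is balanced on every fiber of that span. So it is the stable partition. This proves the first and last assertions, using (V1) for the colors.

For the second, extend $\Lambda$ by including $z_j$ exactly when $x_1,\dots,x_j\in\Lambda$. The extended set contains the starting wires and is closed under the span operation at every gadget. ∎

The same proof applies if some forms are shifted by constants.

### A.6 Proof of Theorem 3

**Parameters.** Choose $h\ge4$ with $(h-3)/(h+4)>1-\varepsilon$. For a prime $q$, put
$$\Sigma=\mathbb F_q\setminus\{0\},\qquad e_0=\lfloor|\Sigma|/(5h)\rfloor,\qquad e=he_0.$$
Take $q$ large enough that $e_0\ge1$ and $(e_0+1)^{h-1}\ge q^{h-2}$. Then $|\Sigma|>4e$. Let $m$ grow, and put $B=q^m+1$ and $\tau=(e_0+1)^m$. For large $m$ we have $4\tau\le B$. Implied constants may depend on $h$ and $q$.

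For a word $\omega\in\mathbb F_q^\Sigma$, let $\mathrm{dec}(\omega)$ be the value at zero of a nearest polynomial of degree at most $2e$, with ties broken in a fixed way. This decoding corrects any $e$ errors.

**The program.** Take the complete $B$-ary tree of height $h$, and call its vertices *blocks*. A block $u$ of height $r$ has a *bus wire* $b(u,x)$ for each $x\in\Sigma^N$, where $N=rm$. A leaf thus has one bus wire.

For each child $c$ of $u$, each $\ell\in[m]$ and each $x\in\Sigma^N$, there is a switch with input $i(c,\ell,x)$ and outputs $y_0(c,\ell,x,a)$. We say that it *belongs to $c$*. There are also wires $y_j(c,\ell,x,a)$ for $1\le j\le N$ and $a\in\mathbb F_q$. For fixed $u$ and $x$, all these wires and $b(u,x)$ form the *site* $(u,x)$.

Write $x^-$ for $x$ without its last $m$ coordinates, and $x[j\leftarrow t]$ for $x$ with coordinate $j$ replaced by $t$. The rules are as follows.

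- **Read.** $b(c,x^-)\Rightarrow i(c,\ell,x)$.
- **Decode.** For each word $\omega$, the wires $y_{j-1}(c,\ell,x[j\leftarrow t],\omega_t)$, $t\in\Sigma$, together light $y_j(c,\ell,x,\mathrm{dec}(\omega))$.
- **Collide.** For children $c\ne c'$ and $\lambda\in\mathbb F_q^m$, the wires $y_N(c,\ell,x,\lambda_\ell)$ and $y_N(c',\ell,x,\lambda_\ell)$, $\ell\in[m]$, together light $b(u,x)$.
- **Flood.** The wire $b(u,x)$ lights every other wire of its site. The wires $b(u,x)$ with $x^-=x'$ together light $b(c,x')$ for each child $c$.

There are $O(B^h)$ sites, each contributing $O(B^4)$ nodes. Hence $n=O(B^{h+4})$.

Fix $c$ and $\ell$. Let $v_0(x)$ be the switch symbols, and define
$$v_j(x)=\mathrm{dec}\bigl((v_{j-1}(x[j\leftarrow t]))_{t\in\Sigma}\bigr).$$
The value $v_j(x)$ does not depend on $x_1,\dots,x_j$. So $v_N$ is a constant $\lambda_\ell(c)$. Thus every choice of symbols gives each non-root block a *key* $\lambda(c)\in\mathbb F_q^m$.

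**The task and its certificates.** Call a graph *well formed* if it has the unmarked view of one of these programs, and each gadget with its ports is isomorphic to the prescribed one, for some symbol. Put $f(G)=1$ if $G$ is well formed and the key of the root's first child is lexicographically smaller than that of its second child. Put $f(G)=0$ otherwise.

A graph with a different unmarked view needs no marks. A graph with a wrong gadget is certified by marking the at most $2^q$ nodes of that gadget.

In a well-formed graph, $2^r$ marks can light the whole bus of any block of height $r$. This is clear for leaves. Any other block has $B>q^m$ children, so two of them have the same key. Once their buses are lit, Read, Decode and Collide light its bus.

Thus $2^h$ marks light the root's bus, and Flood then lights every wire. Every edge has an endpoint in a port, and all port nodes are now resolved, so this bag identifies the graph. Part 1 follows with $k=\max(2^h,2^q)$.

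**The hard distribution.** Independently for each non-leaf block, assign keys to its children by a uniform surjection onto $\mathbb F_q^m$. Exactly one pair of children then has equal keys.

Share each key coordinate recursively, starting from $v_N=\lambda_\ell(c)$. For $j=N,\dots,1$ and each $(x_{j+1},\dots,x_N)$, draw a fresh uniform polynomial $p$ of degree at most $2e$ with $p(0)=v_j(x)$, and set $v_{j-1}(x)=p(x_j)$. Use $v_0$ as the symbols. Decoding recovers these same arrays $v_j$.

**Lemma 5.** *Let $P$ be a nonzero polynomial in $N$ variables, of degree at most $2e$ in each. The joint law of the symbols $v_0(x)$ with $P(x)=0$ does not depend on $v_N$.*

*Proof.* Use induction on $N$. For $N=0$ there are no such symbols. Otherwise, $P(\cdot,t)$ is the zero polynomial for at most $2e$ values $t\in\Sigma$. The top-level shares at those values are jointly uniform, whatever $v_N$ is. Given the top-level shares, the slices $x_N=t$ are independent. By induction, the observed symbols in each remaining slice have a law that does not depend on its share. ∎

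**Giving the policy extra information.** Fix the policy's coins, including those used to choose nodes within cells. A block of height $r$ is *bought* once at least $\tau^r$ of its sites contain a touched wire. Each mark touches at most $B$ sites. So $T$ marks buy at most $BT/\tau^r$ blocks of height $r$.

Initially no block is *open*. A block is *dark* if neither it nor any ancestor is open. After each mark, do the following.

1. While some dark block is bought or has two open children with equal keys, open the first such block in a fixed order. Reveal the keys and symbols belonging to it and to all its descendants.
2. Reveal the symbols of all switches that have a lit wire.

By Lemma 4, this transcript determines the coloring, and hence the next mark.

**Lemma 6.** *After these steps, for every dark non-root block $c$, the positions of its revealed symbols lie in the zero set of a nonzero polynomial of degree at most $2e$ in each variable.*

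*Proof.* We define a polynomial $P_u$ for each block, from the root downward. If $u$ is not dark, put $P_u=0$.

A dark block $u$ of height $r$ has fewer than $(e_0+1)^{rm}$ touched sites. By counting coefficients, some nonzero polynomial of degree at most $e_0$ in each variable vanishes at all of them. For the root, let this be $P_u$. Otherwise, multiply it by a nonzero coefficient of the parent's polynomial, expanded in the last $m$ variables. Every dark block then has $P_u\ne0$, of degree at most $e$ in each variable.

For a child $c$ of $u$, regard $P_c$ as a polynomial in $x$ through $x^-$. Say that $P_c$ *dies at $(j,x)$* if substituting $x_{j+1},\dots,x_N$ makes it the zero polynomial. Define a set $\Lambda$ of wires site by site:

- If $P_u(x)=0$, include the entire site $(u,x)$.
- Otherwise, include $y_j(c,\ell,x,v_j(x))$ whenever $P_c$ dies at $(j,x)$, and include $i(c,\ell,x)$ whenever $P_c$ dies at $(0,x)$.

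The set $\Lambda$ contains every touched wire. It contains $b(u,x)$ exactly when $P_u(x)=0$. It is closed under the switches, Read, and the first Flood rule by definition. We check the other three rules.

*Second Flood rule.* Suppose $P_u$ vanishes at every extension of $x'$. Since $e<|\Sigma|$, all its coefficients in the last $m$ variables vanish at $x'$. Hence $P_c(x')=0$.

*Decode.* Suppose $P_u(x)\ne0$ and the inputs of a Decode rule lie in $\Lambda$. The line through $x$ in direction $j$ contains at most $e$ zeros of $P_u$. At each other point of this line, $\omega_t$ is the true share, so $\mathrm{dec}(\omega)=v_j(x)$. At those same points, $P_c$ dies at $(j-1,x[j\leftarrow t])$. There are more than $e$ of them, so $P_c$ dies at $(j,x)$. Thus the output lies in $\Lambda$.

*Collide.* Suppose $P_u(x)\ne0$ and the inputs of a Collide rule lie in $\Lambda$. Then $P_c=P_{c'}=0$ and $\lambda(c)=\lambda(c')$. Since $u$ is dark, both children are open. Step 1 would then have opened $u$, a contradiction.

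By Lemma 4, all lit wires lie in $\Lambda$. So the revealed symbols of a dark block $c$ with parent $u$ lie at zeros of $P_uP_c\ne0$. ∎

The transcript is produced by adaptively reading keys and symbols. Its probability is therefore the probability that the variables it lists take the listed values. By Lemmas 5 and 6, the factor contributed by the symbols of a dark block does not depend on that block's key. This also holds during Step 1, since the dark blocks have had no symbols revealed since the previous Step 2. Hence:

**(P)** Given the transcript, the keys have their prior distribution, conditioned only on the keys already revealed.

**Few blocks are opened.** Consider opening a child of a dark block that has $j<B/2$ open children. If $j=0$, or if two of their keys already agree, no new collision can occur. Otherwise, by (P), the colliding pair is uniform among the pairs that are not both open. The new key repeats an open key with probability
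$$\frac{j}{\binom B2-\binom j2}\le\frac1{B-j}\le\frac2B.$$

Let $X_r$ count the blocks of height $r$ that are ever opened. Each of them is bought, or has an early collision of this kind, or has at least $B/2$ open children. At most $2X_{r-1}/B$ blocks are of the last kind. Therefore $X_0\le BT$ and
$$\mathbb EX_r\le\frac{BT}{\tau^r}+\frac4B\,\mathbb EX_{r-1}.$$
Since $4\tau\le B$, induction gives $\mathbb EX_r\le(r+1)BT/\tau^r$.

If no block of height $h-1$ or $h$ is opened, then by (P) the keys of the root's children still have their prior distribution. The prediction is then correct with probability at most $1/2+1/B$. Overall, its success probability is at most
$$\frac12+\frac1B+\frac{(2h+1)BT}{\tau^{h-1}}.$$
Success probability $2/3$ thus requires $T=\Omega(\tau^{h-1}/B)=\Omega(B^{h-3})$. Since $n=O(B^{h+4})$, this exceeds $n^{1-\varepsilon}$ for all large $m$. Every graph in the distribution is well formed, so it has bounded degree and $\mathrm{opt}\le k$. ∎

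### A.7 Proof of Proposition 4

(a) Take a $k\times k$ array of six-node sets, each with its own attribute. Each set induces a hexagon or two triangles, which encodes a bit. Let $f=1$ if some row consists of ones, and let $f=0$ on all other graphs. A mark reveals exactly the bit of its set. An all-one row, or one zero in each row, is a certificate of size $k$. A policy is a randomized decision tree for this function, and needs $\Omega(k^2)$ queries (Jain and Klauck, 2010).

(b) Take wires $x_1,\dots,x_L$. Join consecutive wires by a gadget with forms $10,01$ on one wire and $11,11$ on the other. It transmits light only from the first wire to the second. In the graph $G_j$, orient all gadgets away from $x_j$. These graphs have $\Theta(L)$ nodes, constant treewidth, and the same unmarked view. One mark on $x_j$ identifies $G_j$.

A mark touches one wire or two consecutive wires. As in Lemma 4, the coloring depends only on how $j$ compares with the touched indices. So each mark has at most four outcomes, and finding a uniform $j$ with probability $2/3$ requires $4^T\ge2L/3$.

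(c) Every $n$-node graph has treewidth less than $n$, so such a bound would contradict Theorem 3 applied with $\varepsilon/2$.

In (b) and (c), a policy that identifies the graph with $T$ expected marks can be stopped after $3T$ marks, and then succeeds with probability at least $2/3$. So the bounds also apply to the expected number of marks. ∎
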